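# Exact Convergence Rates of Kernel Means Posterior Embeddings for Likelihood-Free Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel embedding likelihood-free inference (KELFI) turns $m$ simulations into a surrogate likelihood and a posterior mean embedding. Hsu and Ramos (2019) bound the error of this embedding by $O_p((m\lambda)^{-1/2}+\lambda^{1/2})$, which is at best $O_p(m^{-1/4})$, under a hypothesis that excludes continuous proposal priors. We give a finite-sample bound for the same estimator that holds for every simulator, every bounded kernel and every regularization $\lambda>0$, provided the prior has a bounded density relative to the proposal. A matching lower bound determines the worst-case risk up to a constant factor, for every $\lambda$, on a three-parameter scale of smoothness and capacity classes. This identifies exactly when KELFI attains the optimal rate $m^{-1/2}$, which can happen for likelihoods far outside the kernel's Hilbert space. Elsewhere, a closed-form correction restores that rate. For Gaussian kernels and simulations drawn from a Gaussian prior, finitely many derivatives of the likelihood make uncorrected KELFI asymptotically efficient.

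## 1 Introduction

Many scientific models can be simulated but have no computable likelihood. When each simulation is expensive, an inference method must be judged by how fast its error falls with the number of simulator calls.

KELFI (Hsu and Ramos, 2019) fits a conditional mean embedding (CME) to the simulations. From it the method derives a kernel means likelihood (KML), a marginal kernel means likelihood (MKML) for learning hyperparameters, and a kernel means posterior embedding (KMPE) from which samples are drawn. Its theory culminates in their Theorem 3.4, which gives the KMPE the rate $O_p((m\lambda)^{-1/2}+\lambda^{1/2})$.

That rate is inherited from the CME, and sharper CME rates are now known (Li et al., 2022). However, the KMPE involves only integrals of the surrogate likelihood, and these can be far more accurate than the surrogate itself. Parametric rates for such integrals are known when the regression function belongs to the reproducing kernel Hilbert space (RKHS) (Hirshberg et al., 2019). For the Gaussian kernel used in KELFI, this would require the likelihood to be analytic.

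We analyse the KMPE without that requirement. The analysis consists of (1) a finite-sample *upper bound* for arbitrary simulators, (2) a *lower bound* that matches it for every $\lambda$, with no logarithmic gap, and (3) an *efficiency* theorem for the KMPE and for a leave-one-out correction of it. For example, suppose that parameters are drawn from the prior and the RKHS contains the constants. With no further assumption, the exact worst-case rate is $(m\lambda)^{-1}+\lambda^{1/2}$, which equals $m^{-1/3}$ at the best $\lambda$.

The proofs rest on leave-one-out identities. These isolate a bias caused by simulations of high leverage, and the trade-off between that bias and the regularization bias sets the rate. The best $\lambda$ can be polynomially smaller than $1/m$.

## 2 Likelihood-Free Inference

Let $p(d\theta)$ be a prior on a measurable space $\vartheta$, let $p(dx\mid\theta)$ be a simulator, and let $y$ be the observation. An $\epsilon$-kernel $\kappa_\epsilon$ defines the likelihood, marginal likelihood and posterior
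$$
p_\epsilon(y\mid\theta)=\mathbb E[\kappa_\epsilon(y,X)\mid\theta],\qquad
p_\epsilon(y)=\int p_\epsilon(y\mid\theta)\,p(d\theta),\qquad
p_\epsilon(d\theta\mid y)=\frac{p_\epsilon(y\mid\theta)\,p(d\theta)}{p_\epsilon(y)}.
$$
Let $\ell$ be a positive definite kernel on $\vartheta$ with RKHS $\mathcal H$, and write $\phi(\theta)=\ell(\theta,\cdot)$. The target is the posterior mean embedding $\mu=\int\phi(\theta)\,p_\epsilon(d\theta\mid y)$. We make three assumptions throughout.

* The simulations $(\theta_j,x_j)_{j\le m}$, with $m\ge2$, are independent draws from $\pi(d\theta)p(dx\mid\theta)$. The ratio $w=dp/d\pi$ exists and is at most $\bar w$. The default choice $\pi=p$ has $\bar w=1$.
* The $\epsilon$-kernel satisfies $0\le\kappa_\epsilon\le K$, and $p_\epsilon(y)>0$.
* The kernel $\ell$ is measurable, $\mathcal H$ is separable, and $\ell(\theta,\theta)\le1$.

Put $Z_j=\kappa_\epsilon(y,x_j)$, $L=(\ell(\theta_i,\theta_j))_{ij}$ and $v=(L+m\lambda I)^{-1}(Z_j)_j$. The KML, MKML and KMPE are
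$$
q(y\mid\theta)=\sum_jv_j\ell(\theta_j,\theta),\qquad
q(y)=\int q(y\mid\theta)\,p(d\theta),\qquad
\tilde\mu=\frac1{q(y)}\int\phi(\theta)\,q(y\mid\theta)\,p(d\theta).
$$
Since $q(y)$ can be close to zero, we use the loss $\mathcal L(\tilde\mu)=\min\{1,\|\tilde\mu-\mu\|_{\mathcal H}\}$, set to $1$ if the denominator vanishes. A bound $\mathbb E\mathcal L(\tilde\mu)\le a_m\to0$ implies $\|\tilde\mu-\mu\|_{\mathcal H}=O_p(a_m)$.

## 3 Exact Rates for Kernel Embedding Likelihood-Free Inference

We treat the model, learning and inference stages of KELFI in turn. The main result is Theorem 3.3. All proofs are in the appendices.

### 3.1 Conditional Mean Embeddings

It is convenient to let the responses $Z_j$ take values in a separable Hilbert space $\mathcal E$, with $\|Z_j\|\le K$. Define
$$
f(\theta)=\mathbb E[Z\mid\theta],\qquad
\hat f(\theta)=\sum_{i,j}\ell(\theta,\theta_i)\,[(L+m\lambda I)^{-1}]_{ij}\,Z_j .
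$$
Unless stated otherwise $Z_j=\kappa_\epsilon(y,x_j)$, so that $f$ is the likelihood and $\hat f$ is the KML. If $Z_j=k(x_j,\cdot)$ for a kernel $k$, they are the CME and its empirical estimate.

Let $G(\theta)=w(\theta)(1,\phi(\theta))$, an element of $\mathcal G=\mathbb R\oplus\mathcal H$. Let $C_\pi=\int\phi\otimes\phi\,d\pi$, and let $\|\cdot\|_\pi$ be the $L^2(\pi)$ norm. For a Hilbert-valued function $u$, define
$$
\begin{aligned}
A_\lambda(u)&=\inf_U\big\{\|u-U\phi\|_\pi^2+\lambda\|U\|_{HS}^2\big\},\\
B_\lambda&=\inf_V\big\{\|G-V\phi\|_\pi^2+\lambda\|V\|_{op}^2\big\},\\
\mathcal N(\lambda)&=\operatorname{tr}\,C_\pi(C_\pi+\lambda I)^{-1}.
\end{aligned}
$$
The infima run over Hilbert–Schmidt and bounded operators defined on $\mathcal H$, respectively. Thus $A_\lambda(f)$ measures the roughness of the likelihood and $B_\lambda$ that of the density ratio, while $\mathcal N$ is the effective dimension (Caponnetto and De Vito, 2007).

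We always have $A_\lambda(f)\le K^2$, $B_\lambda\le2\bar w^2$ and $\mathcal N(\lambda)\le1/\lambda$. In addition,
$$
A_\lambda(f)\le\lambda\|f\|_{\mathcal H}^2\ \text{ if }f\in\mathcal H,\qquad
B_\lambda\le A_\lambda(1)+\lambda\ \text{ if }\pi=p. \tag{3.1}
$$
For the second bound, take $Vh=(\langle g,h\rangle,h)$ and optimize over $g\in\mathcal H$.

Hsu and Ramos assume that $\phi(\theta)\in\operatorname{image}(C_\pi)$ and that $q(y)$ is eventually bounded away from zero. For characteristic kernels, the first hypothesis rules out every continuous proposal (Appendix A.1). We use neither hypothesis.

### 3.2 Model: Integrals of the Kernel Means Likelihood

The MKML and KMPE depend on $\hat f$ only through $\hat\Psi=\int G\otimes\hat f\,d\pi$, which estimates $\Psi=\int G\otimes f\,d\pi$. Indeed, for the scalar responses,
$$
\hat\Psi=\big(q(y),\ q(y)\tilde\mu\big),\qquad \Psi=\big(p_\epsilon(y),\ p_\epsilon(y)\mu\big).
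$$
Set
$$
\bar\lambda=\max\{\lambda,1/m\},\qquad \eta=\frac1m\sqrt{\mathcal N(\bar\lambda)/\lambda}.
$$
The following bound is proved in Appendix A.4.

**Theorem 3.1.** *For every $m\ge2$ and $\lambda>0$, and for responses in any separable Hilbert space,*
$$
\mathbb E\|\hat\Psi-\Psi\|\ \le\ \mathcal R:=\frac{33\,\bar wK}{\sqrt m}+\sqrt{A_\lambda(f)B_\lambda}+43\,\bar w\,\eta\Big(\sqrt{A_\lambda(f)}+\frac K{\sqrt m}\Big).
$$

The three terms are the Monte Carlo error, the regularization bias and the leverage error. For $\lambda\ge1/m$ we have $\eta\le(m\lambda)^{-1}$, which is the square of the stochastic term in the original rate.

### 3.3 Learning: Uniform Convergence of the Marginal Kernel Means Likelihood

KELFI learns its tolerances by maximizing the MKML, so it is useful to control the MKML at many tolerances at once. Hilbert-valued responses provide this control. See Appendix A.5 for the proof.

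**Theorem 3.2.** *Let $\kappa_\epsilon=c_\epsilon k$, where $k$ is a measurable kernel with separable RKHS and $k(x,x)\le1$. Evaluate $\mathcal R$ with $K=c_\epsilon$ and $f(\theta)=c_\epsilon\mathbb E[k(X,\cdot)\mid\theta]$. Then*
$$
\mathbb E\sup_y|q(y)-p_\epsilon(y)|\le\mathcal R .
$$
*If $\kappa_\epsilon$ is an anisotropic Gaussian density, the same bound holds when the supremum also runs over all tolerance vectors that are coordinatewise at least $\epsilon$.*

### 3.4 Inference: Exact Risk and Efficiency of the Posterior Embedding

A *problem* is a choice of all the objects in Section 2 other than $m$ and $\lambda$. For $s,t\in[0,1]$ and $b\in(0,1]$, let $\mathcal P(s,t,b)$ be the class of problems with $\bar w,K,1/p_\epsilon(y)\le M$ and
$$
A_\nu(f)\le M\nu^s,\qquad B_\nu\le M\nu^t,\qquad \mathcal N(\nu)\le M\nu^{-b}\qquad\text{for all }\nu\in(0,1].
$$
Here $M$ is any fixed number exceeding a large enough absolute constant.

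The values $s=0$, $t=0$ and $b=1$ impose no smoothness or capacity restriction. By (3.1), $f\in\mathcal H$ gives $s=1$. Likewise, $\pi=p$ with $1\in\mathcal H$ gives $t=1$.

**Theorem 3.3 (Exact risk of the KMPE).** *Every problem satisfies $\mathbb E\mathcal L(\tilde\mu)\le3\mathcal R/p_\epsilon(y)$. Moreover, define*
$$
\Phi(m,\lambda)=m^{-1/2}+\lambda^{(s+t)/2}+\big(\lambda^{s/2}+m^{-1/2}\big)\frac{\min\{m,1/\lambda\}^{b/2}}{m\sqrt\lambda}.
$$
*There are constants $c>0$, $C=C(M)$ and $m_0=m_0(b)$ such that, for all $m\ge m_0$ and all $\lambda>0$,*
$$
c\min\{1,\Phi(m,\lambda)\}\ \le\ \sup_{\mathcal P(s,t,b)}\mathbb E\mathcal L(\tilde\mu)\ \le\ C\min\{1,\Phi(m,\lambda)\}.
$$
*Every estimator of $\mu$ from these simulations has worst-case risk at least $cm^{-1/2}$ on this class.*

The upper bound is proved in Appendix A.5 and the lower bounds in Appendix B. Optimizing over $\lambda$ gives the best rate that any deterministic regularization schedule can achieve.

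**Corollary 3.4.** *Let $a=\max\big\{\frac2{1+t+b},\frac{2-b}{1+t}\big\}$. Then*
$$
\inf_{\lambda>0}\ \sup_{\mathcal P(s,t,b)}\mathbb E\mathcal L(\tilde\mu)\asymp m^{-\min\{1,\,a(s+t)\}/2},
$$
*and $\lambda=m^{-a}$ attains this order. The KMPE can be tuned to the minimax rate $m^{-1/2}$ if and only if*
$$
2s+t\ge1+b\qquad\text{or}\qquad(s+t)(2-b)\ge1+t .
$$

The table lists four cases.

| $(s,t,b)$ | Typical setting | Exact optimal exponent of $1/m$ | An optimal $\lambda$ |
|---|---|---|---|
| $(1,0,1)$ | $f\in\mathcal H$ | $1/2$ | $m^{-1}$ |
| $(0,1,1)$ | any simulator, $\pi=p$, $1\in\mathcal H$ | $1/3$ | $m^{-2/3}$ |
| $(s,1,b)$ | $\pi=p$, $1\in\mathcal H$ | $\min\{\frac12,\frac{1+s}{2+b}\}$ | $m^{-2/(2+b)}$ |
| $(s,0,b)$ | any bounded ratio | $\min\{\frac12,\frac{s(2-b)}2\}$ | $m^{-(2-b)}$ |

The proofs of Hsu and Ramos need $f\in\mathcal H$, as in the first row. There $\Phi\asymp(m^2\lambda)^{-1/2}+\lambda^{1/2}$, which is their rate with $m^2$ in place of $m$.

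Outside the region of Corollary 3.4, the loss of rate can be repaired without further simulations. The leave-one-out residuals of the KML are $e_j=v_j/[(L+m\lambda I)^{-1}]_{jj}$. Define
$$
\check\mu=\frac{\int\phi(\theta)\,q(y\mid\theta)\,p(d\theta)+\frac1m\sum_jw(\theta_j)e_j\phi(\theta_j)}{q(y)+\frac1m\sum_jw(\theta_j)e_j},
\qquad
\psi=\frac{w(\theta)(Z-f(\theta))(\phi(\theta)-\mu)}{p_\epsilon(y)} .
$$
Call an estimator $T_m$ *efficient* if $\sqrt m(T_m-\mu)$ converges in law in $\mathcal H$ to the centred Gaussian with the covariance of $\psi$. Appendix A.6 proves the next result, and checks that $\mathbb E\|\psi\|^2$ is a local asymptotic minimax lower bound.

**Theorem 3.5.**

1. *For every problem and every $\lambda\ge1/m$, we have $\mathbb E\mathcal L(\check\mu)\le95\,\bar wK/(p_\epsilon(y)\sqrt m)$.*
2. *Fix a problem in which $\mathcal H$ is dense in $L^2(\pi)$, and let $\lambda=\lambda_m\to0$. Then $\check\mu$ is efficient if $\lambda\ge1/m$. The uncorrected KMPE $\tilde\mu$ is efficient if $\eta\to0$ and $mA_\lambda(f)(B_\lambda+\eta^2)\to0$.*

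## 4 Related Work

Li et al. (2022), building on Fischer and Steinwart (2020), obtain optimal rates for the CME itself, including misspecified cases. With source exponent $s$, capacity exponent $b$ and a bounded kernel, their $L^2$ bound gives the KMPE the exponent $s/(2\max\{1,s+b\})$, up to logarithms. The exponent in Corollary 3.4 is strictly larger whenever $s+t>0$. They also treat smaller classes defined by a sup-norm embedding, to which our lower bound does not apply. Klebanov et al. (2020) discuss the difficulties with range hypotheses in the early CME literature.

The closest work concerns scalar averages of kernel ridge regression, or equivalently kernel balancing weights. For regression functions in the RKHS, the rate $m^{-1/2}$ is due to Kallus (2020) and Wong and Chan (2018). Hirshberg et al. (2019) prove efficiency, together with a bias bound in which two smoothness exponents add. Mou et al. (2023) and Tuo and Zou (2024) develop the well-specified theory further. The upper bound in the first row of our table is a Hilbert-valued form of these known results.

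Our contribution is the full range $0\le s\le1$, for all $\lambda$, with matching lower bounds. Footnote 4 of the January 2019 version of Hirshberg et al. anticipates that a smooth ratio can compensate for a rough regression function, and defers that case. Theorem 3.3 determines how far the compensation goes. For rough regression functions, Yu and Szepesvári (2012) obtain the exponent $s/2$ for kernel mean matching, which agrees with our case $t=0$, $b=1$. Singh (2021) treats misspecification through a debiased estimator.

Several tools are borrowed. Bias from reusing observations is studied for series estimators by Newey and Robins (2018). Leave-one-out analysis of ridge regression appears in Zhang (2003) and Mourtada and Rosasco (2022). The double centring step in Lemma A.3 is that of Chen et al. (2022). Our corrected estimator adapts the leave-one-out control variates of Oates et al. (2019) and Leluc et al. (2023), and the efficiency bound has the form found by Hahn (1998).

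Finally, the importance sampling estimator $\sum_jw(\theta_j)Z_j\phi(\theta_j)/\sum_jw(\theta_j)Z_j$ also converges at rate $m^{-1/2}$. By the delta method, its limit law has second moment
$$
\mathbb E\|\psi\|^2+\mathbb E\big[w^2f^2\|\phi-\mu\|^2\big]/p_\epsilon(y)^2 .
$$
The gain from the surrogate likelihood in Theorem 3.5 is the removal of the second term.

## 5 Examples

Both examples take $\pi=p$. The details are in Appendix C.

### 5.1 Gaussian Kernels: The Original Setting

**Corollary 5.1.** *Let $\ell$ be an anisotropic Gaussian kernel on $\mathbb R^D$. Suppose $\int e^{u|\theta|^2}p(d\theta)<\infty$ for some $u>0$, as for any Gaussian prior, and take $\lambda=1/m$. Then for every simulator*
$$
\mathbb E\mathcal L(\tilde\mu)=O\big(m^{-1/2}(\log m)^{D/2}\big).
$$
*If $p_\epsilon(y\mid\cdot)$ has bounded continuous derivatives up to order $D+1$, the rate is $O(m^{-1/2})$ and $\tilde\mu$ is efficient.*

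### 5.2 Matérn Kernels: Rough Likelihoods

**Corollary 5.2.** *Let $p$ have a bounded density on $[0,1]^D$. Let $\mathcal H$ be norm-equivalent to the Sobolev space $W^{\alpha,2}$ with $\alpha>D/2$, and take $\lambda=m^{-4\alpha/(4\alpha+D)}$. Then $\mathbb E\mathcal L(\tilde\mu)=O(m^{-2\alpha/(4\alpha+D)})$ for every simulator. If $p_\epsilon(y\mid\cdot)\in W^{D/4,2}$, the rate is $O(m^{-1/2})$, whatever the value of $\alpha$.*

## 6 Conclusion

The worst-case error of the KMPE is the sum of a Monte Carlo error, a regularization bias and a leverage error, and each term is attained. This determines the optimal regularization and the exact region in which the rate is parametric. The lower bound ranges over kernels as well as simulators, so a particular kernel may do better. Our results take $\ell$ and $\lambda$ to be deterministic, and they concern integrals of the surrogate likelihood rather than its pointwise values.

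## A Theoretical Guarantees: Upper Bounds

Sections A.1 and A.2 collect properties of the kernel and the empirical CME. Section A.3 proves two general lemmas, which Sections A.4–A.6 apply to KELFI.

### A.1 Kernel Properties

Let $\ell$ be characteristic and let singletons be measurable. Then $\phi(\theta)\in\operatorname{image}(C_\pi)$ holds for at most one $\theta$ that is not an atom of $\pi$.

To see this, suppose $\phi(\theta)=C_\pi g$ and $\phi(\theta')=C_\pi g'$ at two such points. The signed measures $\delta_\theta-g\pi$ and $\delta_{\theta'}-g'\pi$ are linearly independent and have zero embedding. Some nontrivial combination has total mass zero. Its normalized positive and negative parts are distinct probability measures with the same embedding, which is a contradiction.

We also record two consequences of the definitions. First, $\lambda\mathcal N(\lambda)$ is nondecreasing in $\lambda$, and it tends to zero as $\lambda\to0$ because $C_\pi$ has finite trace. Second, $A_\lambda(u)$ is nondecreasing in $\lambda$. It tends to zero for every square-integrable Hilbert-valued $u$ if $\mathcal H$ is dense in $L^2(\pi)$.

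### A.2 Identities for the Empirical Conditional Mean Embedding

Write $\pi u=\int u\,d\pi$ and $\pi_mu=\frac1m\sum_ju(\theta_j)$. Put
$$
\gamma=m\lambda,\qquad \phi_j=\phi(\theta_j),\qquad G_j=G(\theta_j),\qquad \xi_j=Z_j-f(\theta_j),\qquad \Gamma=\sqrt2\,\bar w,
$$
so that $\|G(\theta)\|\le\Gamma$. Tensors carry the Hilbert–Schmidt norm. We call $(\theta_j)_j$ the design.

In Sections A.2 and A.3 we assume about the responses only that $\|f\|_\pi<\infty$ and $\mathbb E[\|\xi_j\|^2\mid\theta_j]\le K^2$. For vectors $c_j$ that depend only on the design, independence gives
$$
\mathbb E\Big[\big\|\textstyle\sum_jc_j\otimes\xi_j\big\|^2\,\Big|\,\text{design}\Big]\le K^2\sum_j\|c_j\|^2. \tag{A.1}
$$

Let $\Sigma=\sum_j\phi_j\otimes\phi_j+\gamma I$, $P=L(L+\gamma I)^{-1}$ and $Q=I-P$. Then
$$
\hat f(\theta)=\sum_j\langle\phi(\theta),\Sigma^{-1}\phi_j\rangle Z_j,\qquad P_{ij}=\langle\phi_i,\Sigma^{-1}\phi_j\rangle,\qquad 0\preceq P,Q\preceq I .
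$$
The residuals are $r_i=Z_i-\hat f(\theta_i)=\sum_jQ_{ij}Z_j$. Their means given the design are $r_i^0=\sum_jQ_{ij}f(\theta_j)$. Define
$$
\mathcal Q(u)=\frac1m\sum_{i,j}Q_{ij}\langle u(\theta_i),u(\theta_j)\rangle .
$$

**Lemma A.1.** *For every $\lambda>0$,*
$$
\mathbb E\mathcal Q(u)\le A_\lambda(u),\qquad
\mathbb E\sup_{\|g\|\le1}\mathcal Q(\langle G,g\rangle)\le B_\lambda,\qquad
\mathbb E\|r_1^0\|^2\le A_\lambda(f),\qquad
\mathbb EP_{11}\le\frac{\mathcal N(\lambda)}m .
$$

*Proof.* The optimal value of ridge regression is
$$
\mathcal Q(u)=\min_U\{\pi_m\|u-U\phi\|^2+\lambda\|U\|_{HS}^2\}.
$$
Inserting a deterministic $U$ and taking expectations gives the first bound.

For $\|g\|\le1$, inserting the function $V^*g$ gives $\mathcal Q(\langle G,g\rangle)\le\pi_m\|G-V\phi\|^2+\lambda\|V\|_{op}^2$. This proves the second bound. The third follows from the first, exchangeability and $Q^2\preceq Q$.

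Finally, $\mathcal Q(\phi)=\frac1m\operatorname{tr}QL=\lambda\operatorname{tr}P$. The choice $U=C_\pi(C_\pi+\lambda I)^{-1}$ shows that $A_\lambda(\phi)\le\lambda\mathcal N(\lambda)$, which gives the fourth bound. ∎

For a set $S$ of indices, let $\Sigma_S$ and $\hat f^S$ be computed without the simulations in $S$, keeping the same $\gamma$. The normal equations give
$$
\hat f(\theta)-\hat f^S(\theta)=\sum_{j\in S}\langle\phi(\theta),\Sigma_S^{-1}\phi_j\rangle\,r_j. \tag{A.2}
$$
Let $h_j=\langle\phi_j,\Sigma_j^{-1}\phi_j\rangle$, which is at most $1/\gamma$. The Sherman–Morrison formula and (A.2) give
$$
\Sigma_j^{-1}\phi_j=(1+h_j)\Sigma^{-1}\phi_j,\qquad h_j=(1+h_j)P_{jj},\qquad e_j:=Z_j-\hat f^j(\theta_j)=(1+h_j)r_j. \tag{A.3}
$$
In particular $e_j=r_j/Q_{jj}$, in agreement with Section 3.4. Set
$$
\rho^2=A_\lambda(f)+K^2\mathcal N(\bar\lambda)/m .
$$

**Lemma A.2.** *If $\gamma\ge1$, then*
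$$
\mathbb E\|\hat f^1-f\|_\pi^2\le4\rho^2,\qquad
\mathbb E\|\hat f^1-\hat f^{12}\|_\pi^2\le\frac{36\rho^2}{m-1},\qquad
\mathbb E\|\hat f-\hat f^1\|_\pi^2\le\frac{36\rho^2}m .
$$

*Proof.* Here $h_j\le1$. The point $\theta_1$ is independent of $\hat f^1$ and $\hat f^{12}$, so in the first two claims we may evaluate at $\theta_1$ instead of integrating over $\pi$.

Given the design, $\hat f^1(\theta_1)-f(\theta_1)$ has mean $-(1+h_1)r_1^0$. Its variance is at most
$$
K^2\sum_{j\ne1}\langle\phi_1,\Sigma_1^{-1}\phi_j\rangle^2\le K^2h_1\le2K^2P_{11}.
$$
Lemma A.1 now gives the first claim.

Next apply (A.2) and (A.3) to the sample without simulation 1, and then (A.3) to the full sample:
$$
\hat f^1(\theta_1)-\hat f^{12}(\theta_1)=\langle\phi_1,\Sigma_1^{-1}\phi_2\rangle\big(Z_2-\hat f^{12}(\theta_2)\big)=(1+h_1)P_{12}\big(Z_2-\hat f^{12}(\theta_2)\big).
$$
By (A.2), $\|Z_2-\hat f^{12}(\theta_2)\|\le\|r_1\|+2\|r_2\|$. Minkowski's inequality, exchangeability and $\sum_jP_{1j}^2\le P_{11}$ therefore give
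$$
\mathbb E\|\hat f^1-\hat f^{12}\|_\pi^2\le36\,\mathbb E\big[P_{12}^2\|r_1\|^2\big]\le\frac{36}{m-1}\,\mathbb E\big[P_{11}\|r_1\|^2\big].
$$
By (A.1), $\mathbb E[\|r_1\|^2\mid\text{design}]\le\|r_1^0\|^2+K^2$. Since $P_{11}\le1$, Lemma A.1 bounds the last expectation by $\rho^2$.

The third claim is the second applied to $m+1$ simulations with the same $\gamma$. This replaces $\lambda$ by $\gamma/(m+1)$, which cannot increase $\rho^2=A_\lambda(f)+K^2\lambda\mathcal N(\lambda)/\gamma$. ∎

### A.3 General Convergence Lemmas

Define
$$
\Lambda=\frac1m\sum_jG_j\otimes\xi_j,\qquad \check\Psi=\hat\Psi+\frac1m\sum_jG_j\otimes e_j .
$$
By (A.1), $\mathbb E\|\Lambda\|^2\le\Gamma^2K^2/m$.

**Lemma A.3.** *If $\gamma\ge1$, then $\mathbb E\|\check\Psi-\Psi-\Lambda\|^2\le225\,\Gamma^2\rho^2/m$.*

*Proof.* Let $Y_j=(\pi-\delta_{\theta_j})\big(G\otimes(\hat f^j-f)\big)$. Since $e_j-\xi_j=-(\hat f^j-f)(\theta_j)$,
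$$
\check\Psi-\Psi-\Lambda=\frac1m\sum_jY_j+\frac1m\sum_j\pi\big(G\otimes(\hat f-\hat f^j)\big).
$$
By Lemma A.2, the second average has root mean square at most $6\Gamma\rho/\sqrt m$.

Let $Y_1'$ and $Y_2'$ be defined like $Y_1$ and $Y_2$, with $\hat f^{12}$ in place of $\hat f^1$ and $\hat f^2$. Both $Y_1$ and $Y_1'$ are centred given all simulations but the first, and $Y_2'$ does not depend on the first simulation. The same holds with the indices exchanged. Hence
$$
\mathbb E\langle Y_1,Y_2\rangle=\mathbb E\langle Y_1-Y_1',\,Y_2-Y_2'\rangle\le\Gamma^2\,\mathbb E\|\hat f^1-\hat f^{12}\|_\pi^2\le\frac{36\Gamma^2\rho^2}{m-1}.
$$
Also $\mathbb E\|Y_1\|^2\le4\Gamma^2\rho^2$. Thus $\mathbb E\|\frac1m\sum_jY_j\|^2\le40\,\Gamma^2\rho^2/m$, and the claim follows from $\sqrt{40}+6\le15$. ∎

When $\gamma<1$, the leverages $h_j$ can be large and this argument fails. We handle that range by applying Lemma A.3 to an auxiliary regression whose response is the feature map itself.

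**Lemma A.4.** *Let $\zeta=(\pi-\pi_m)(G\otimes\phi)$, viewed as an operator from $\mathcal H$ to $\mathcal G$. If $\gamma\le1$, then*
$$
\mathbb E\|\zeta\Sigma^{-1/2}\|_{HS}^2\le900\,\Gamma^2\eta^2/m .
$$

*Proof.* Form $\check\Psi$ with regularization $1/m$. It is linear in the responses, so $\check\Psi=\sum_jW_j\otimes Z_j$ with weights $W_j\in\mathcal G$ that depend only on the design.

Take the responses $(\phi_j,\sigma_j)\in\mathcal H\oplus\mathbb R$, where the $\sigma_j$ are independent random signs. The regression function is $(\phi,0)$ and the noise has variance $1$. Since $A_{1/m}(\phi)\le\mathcal N(1/m)/m$, this regression has $\rho^2\le2\mathcal N(1/m)/m$. Put
$$
F=\pi(G\otimes\phi)-\sum_jW_j\otimes\phi_j,\qquad D_j=W_j-G_j/m .
$$
Then $\check\Psi-\Psi-\Lambda=(-F,\sum_j\sigma_jD_j)$, and Lemma A.3 gives
$$
\mathbb E\Big[\|F\|_{HS}^2+\sum_j\|D_j\|^2\Big]\le450\,\Gamma^2\mathcal N(1/m)/m^2 .
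$$

Now return to the given $\gamma\le1$. We have $\zeta=F+\sum_jD_j\otimes\phi_j$, so
$$
\|\zeta\Sigma^{-1/2}\|_{HS}^2\le\frac2\gamma\|F\|_{HS}^2+2\sum_{i,j}P_{ij}\langle D_i,D_j\rangle\le\frac2\gamma\Big(\|F\|_{HS}^2+\sum_j\|D_j\|^2\Big).
$$
The result follows from $\mathcal N(1/m)/(m^2\gamma)=\eta^2/m$. ∎

### A.4 Convergence Guarantees for Integrals of the Kernel Means Likelihood

From now on $\|Z_j\|\le K$, and we abbreviate $A=A_\lambda(f)$.

**Theorem A.5.** *For all $m\ge2$ and $\lambda>0$,*
$$
\mathbb E\|\hat\Psi-\Psi-\Lambda\|\le\sqrt{AB_\lambda}+30\,\Gamma\eta\Big(\sqrt A+\frac K{\sqrt m}\Big)+\frac{15\,\Gamma\rho+K\sqrt{A_\lambda(G)}}{\sqrt m}.
$$

*Proof.* Since $(\hat f-f)(\theta_j)=\xi_j-r_j$, we have $\hat\Psi-\Psi-\Lambda=R_2-R_1$, where
$$
R_1=\frac1m\sum_jG_j\otimes r_j,\qquad R_2=(\pi-\pi_m)\big(G\otimes(\hat f-f)\big).
$$

*The term $R_1$.* Apply the Cauchy–Schwarz inequality for the form $Q$ in each coordinate of $\mathcal E$. This gives
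$$
\Big\|\frac1m\sum_jG_j\otimes r_j^0\Big\|^2\le\mathcal Q(f)\sup_{\|g\|\le1}\mathcal Q(\langle G,g\rangle).
$$
The rest of $R_1$ is $\frac1m\sum_i\big(\sum_jQ_{ij}G_j\big)\otimes\xi_i$. By (A.1) and $Q^2\preceq Q$, its conditional second moment is at most $K^2\mathcal Q(G)/m$. Lemma A.1 and Cauchy–Schwarz yield
$$
\mathbb E\|R_1\|\le\sqrt{AB_\lambda}+K\sqrt{A_\lambda(G)/m}.
$$

*The term $R_2$ when $\gamma\ge1$.* By (A.3),
$$
R_2=(\check\Psi-\Psi-\Lambda)-\frac1m\sum_jh_jG_j\otimes r_j .
$$
Lemma A.3 bounds the expected norm of the first part by $15\Gamma\rho/\sqrt m$. For the second part, note that $\mathbb Eh_1^2\le2\mathbb EP_{11}/\gamma\le2\eta^2$. By Cauchy–Schwarz, the contribution of the $r_j^0$ has expected norm at most $\sqrt2\,\Gamma\eta\sqrt A$. By (A.1) and $\|Q\|_{op}\le1$, the contribution of the $r_j-r_j^0$ has expected norm at most $\sqrt2\,\Gamma\eta K/\sqrt m$.

*The term $R_2$ when $\gamma<1$.* Let $U_\lambda$ attain the infimum defining $A$. Let $\hat U$ minimize $J(U)=\pi_m\|f-U\phi\|^2+\lambda\|U\|_{HS}^2$. Then
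$$
\hat f-f=(U_\lambda\phi-f)+(\hat U-U_\lambda)\phi+\sum_j\langle\phi,\Sigma^{-1}\phi_j\rangle\xi_j .
$$
We bound the contribution of each summand to $R_2$.

The first summand is deterministic, so its contribution has expected norm at most $\Gamma\sqrt{A/m}\le\Gamma\rho/\sqrt m$.

The second contributes $\zeta(\hat U-U_\lambda)^*$. Since $J$ is quadratic,
$$
\|(\hat U-U_\lambda)\Sigma^{1/2}\|_{HS}^2=m\big(J(U_\lambda)-J(\hat U)\big)\le mJ(U_\lambda),
$$
and $\mathbb EJ(U_\lambda)=A$. Lemma A.4 and Cauchy–Schwarz bound the expected norm of this contribution by $30\Gamma\eta\sqrt A$.

The third contributes $\sum_j(\zeta\Sigma^{-1}\phi_j)\otimes\xi_j$. By (A.1), its conditional second moment is at most $K^2\|\zeta\Sigma^{-1/2}\|_{HS}^2$. Its expected norm is therefore at most $30\Gamma\eta K/\sqrt m$. ∎

*Proof of Theorem 3.1.* Add $\mathbb E\|\Lambda\|\le\Gamma K/\sqrt m$ to Theorem A.5, and use $\rho^2\le2K^2$ and $A_\lambda(G)\le\Gamma^2$. The constants follow from $\sqrt2(2+15\sqrt2)\le33$ and $30\sqrt2\le43$. ∎

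### A.5 Convergence Guarantees for the Marginal Likelihood and Posterior Embedding

*Proof of Theorem 3.2.* Apply Theorem 3.1 with $Z_j=c_\epsilon k(x_j,\cdot)$. Pairing $\hat\Psi-\Psi$ with $(1,0)\otimes k(y,\cdot)$ gives $q(y)-p_\epsilon(y)$. This tensor has norm at most $1$ for every $y$.

For Gaussian tolerances $\epsilon'\ge\epsilon$, convolution gives $\kappa_{\epsilon'}(y,x_j)=\langle u,Z_j\rangle$. Here $u$ is the average of $k(y',\cdot)$ over a Gaussian $y'$ with mean $y$ and variances $\epsilon_i'^2-\epsilon_i^2$. Again $\|u\|\le1$, so the same pairing applies. ∎

*Proof of the upper bounds in Theorem 3.3.* Write $\hat\Psi-\Psi=(\Delta_0,\Delta_1)\in\mathbb R\oplus\mathcal H$. Then
$$
\tilde\mu-\mu=\frac{\Delta_1-\Delta_0\mu}{p_\epsilon(y)+\Delta_0},\qquad\|\mu\|\le1. \tag{A.4}
$$
If $\|\hat\Psi-\Psi\|\le p_\epsilon(y)/2$, this has norm at most $2\sqrt2\,\|\hat\Psi-\Psi\|/p_\epsilon(y)$. Otherwise $\mathcal L(\tilde\mu)\le1\le2\|\hat\Psi-\Psi\|/p_\epsilon(y)$. Hence $\mathbb E\mathcal L(\tilde\mu)\le3\mathcal R/p_\epsilon(y)$.

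For $\lambda\le1$, the definition of the class gives $\mathcal R\le C(M)\Phi$. For $\lambda>1$ we have $\Phi\ge1$, and there is nothing to prove. ∎

*Proof of Corollary 3.4.* The function
$$
\eta_0(\lambda)=\frac{\min\{m,1/\lambda\}^{b/2}}{m\sqrt\lambda}=\min\big\{m^{-1}\lambda^{-(1+b)/2},\ m^{b/2-1}\lambda^{-1/2}\big\}
$$
equals $\lambda^{t/2}$ at $\lambda_*=m^{-a}$. Thus $\Phi(m,\lambda_*)\le2\big(m^{-1/2}+\lambda_*^{(s+t)/2}\big)$.

Conversely, $\lambda^{(s+t)/2}$ is nondecreasing, $\lambda^{s/2}\eta_0(\lambda)$ is nonincreasing, and the two agree at $\lambda_*$. So $\Phi(m,\lambda)\ge m^{-1/2}+\lambda_*^{(s+t)/2}$ for all $\lambda$. The final condition in the corollary restates $a(s+t)\ge1$. That $m^{-1/2}$ is the minimax rate follows from the last claim of Theorem 3.3 and Theorem 3.5(1). ∎

### A.6 Efficiency Guarantees

*Proof of Theorem 3.5.* Identity (A.4) also holds for $\check\mu$ and $\check\Psi$. By Lemma A.3,
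$$
\mathbb E\|\check\Psi-\Psi\|\le(1+15\sqrt2)\,\Gamma K/\sqrt m .
$$
This gives part 1, since $3\sqrt2(1+15\sqrt2)\le95$.

In part 2, Section A.1 gives $A_\lambda(f)\to0$, $A_\lambda(G)\to0$ and $\mathcal N(\bar\lambda)/m\le\bar\lambda\mathcal N(\bar\lambda)\to0$. Hence $\rho\to0$. Under the respective hypotheses, Lemma A.3 and Theorem A.5 show that $\check\Psi-\Psi$ and $\hat\Psi-\Psi$ equal $\Lambda+o_p(m^{-1/2})$. By (A.4), the error of the embedding is then $\frac1m\sum_j\psi_j+o_p(m^{-1/2})$, where the $\psi_j$ are independent copies of $\psi$. The central limit theorem in Hilbert space completes the proof. ∎

To see that the limit is optimal, perturb the simulator to $(1+h(\theta,x)/\sqrt m)\,p(dx\mid\theta)$, where $h$ is bounded and $\mathbb E[h\mid\theta]=0$. These experiments are locally asymptotically normal with the $L^2$ inner product. By (A.4), the perturbed embeddings satisfy $\sqrt m(\mu_h-\mu)\to\mathbb E[\psi h]$. Each $\langle\psi,g\rangle$ is itself an admissible $h$, so the Gaussian element associated with this derivative has the covariance of $\psi$.

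For such a regular parameter, the local asymptotic minimax theorem bounds the local risk of any estimator from below by the risk of that Gaussian element (van der Vaart and Wellner, 1996, Theorem 3.11.5). Here it gives
$$
\sup_{I\text{ finite}}\ \liminf_{m\to\infty}\ \max_{h\in I}\ m\,\mathbb E_h\|T_m-\mu_h\|^2\ \ge\ \mathbb E\|\psi\|^2 .
$$

## B Theoretical Guarantees: Lower Bounds

Write $\Phi=\Phi_1+\Phi_2+\Phi_3$ for the three terms in Theorem 3.3. In this appendix $c$, $C$ and the constants in $O(\cdot)$ are absolute. We first fix a small $\lambda_0\in(0,1)$, then a large $C_1$, and then a large $m_0$.

It suffices to prove the following lower bounds on the worst-case risk, each up to a constant factor.

| Regime | Lower bound | Section |
|---|---|---|
| always, for every estimator | $\Phi_1$ | B.2 |
| $\lambda>\lambda_0$ | $1$ | B.2 |
| $\lambda\le\lambda_0$ and $\Phi_2\ge C_1\Phi_1$ | $\Phi_2$ | B.3 |
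| $\lambda\le\lambda_0$ and $\Phi_3\ge C_1(\Phi_1+\Phi_2)$ | $\min\{1,\Phi_3\}$ | B.4 |

Every problem below has a finite parameter space, a strictly positive definite kernel and a proposal of full support. Each therefore satisfies the range hypothesis of Hsu and Ramos.

### B.1 Common Construction

Take $y=0$ and $\kappa_\epsilon(y,x)=(1-|y-x|)_+$. A simulator can then give $Z$ any law on $[0,1]$.

Each parameter space contains a point $o$ with $\pi(o)=p(o)=\frac12$ and $\ell(o,\cdot)=1_{\{o\}}$, at which $Z=1$. Thus $p_\epsilon(y)\ge\frac12$. The ridge problem decouples between $o$ and the other points, and $0\le\hat f(o)\le1$.

Let $I$ and $\hat I$ be the integrals of $f$ and $\hat f$ against $p$ over $\vartheta\setminus\{o\}$. Then $\mu(o)=1/(1+2I)$ with $0\le I\le\frac12$. If $\hat I>0$, then $\tilde\mu(o)\le1/(1+2\hat I)$. Evaluation at $o$ has norm $1$, so for $\Delta>0$,
$$
\hat I-I\ge\Delta\quad\Longrightarrow\quad\mathcal L(\tilde\mu)\ge\tfrac14\min\{1,\Delta\}. \tag{B.1}
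$$

Let $\hat\pi_\pm$ be the empirical masses of points labelled $+$ and $-$. By Chebyshev's inequality, the event $\Omega_0$ that both lie within $3m^{-1/2}$ of their means has probability at least $0.9$.

Put $\delta=\lambda^{s/2}$ and $\tau=\lambda^{t/2}$. To check membership of the class we will use
$$
\lambda^u\min\{1,\nu/\lambda\}\le\nu^u\qquad(0\le u\le1). \tag{B.2}
$$

### B.2 Monte Carlo Error and Large Regularization

Let $\vartheta=\{o,+\}$ with $\pi=p$ uniform and a diagonal kernel. The problems in this section have $A_\nu(f),B_\nu\le C\nu$ and $\mathcal N\le2$, so they lie in every class.

First let $\ell(+,+)=1$, and let $Z$ at $+$ be Bernoulli with mean $\frac12\pm\frac14m^{-1/2}$. The two values of $\mu(o)=1/(1+f(+))$ differ by at least $cm^{-1/2}$. The Kullback–Leibler divergence between the two laws of the sample is at most $2/3$. Le Cam's two-point argument gives worst-case risk at least $cm^{-1/2}$ for every estimator.

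Next let $\ell(+,+)=\frac12$ and $Z\equiv1$. Then $\hat f(+)/\hat f(o)\to(1+2\lambda)/(1+4\lambda)$ in probability, uniformly in $\lambda$. Since $\tilde\mu(o)=1/(1+\hat f(+)/\hat f(o))$ and $\mu(o)=\frac12$, the risk is bounded below uniformly over $\lambda>\lambda_0$.

### B.3 Regularization Bias

Let $\vartheta=\{o,+,-\}$ with $\pi(\pm)=\frac14$. Put $\sigma(\pm)=\pm1$, $\sigma(o)=0$ and $w=1-\tau\sigma$. On $\{+,-\}$ let
$$
\ell(\theta,\theta')=\tfrac12\big(1+\lambda\sigma(\theta)\sigma(\theta')\big),\qquad Z=\delta\,1_{\{+\}}(\theta).
$$
A function $\alpha+\beta\sigma$ on $\{+,-\}$ has squared norm $2\alpha^2+2\beta^2/\lambda$.

*Membership of the class.* We have $\mathcal N\le3$. Approximating $f$ by $1_{\{o\}}$ or by itself gives $A_\nu(f)\le\nu+\delta^2\min\{1,\nu/\lambda\}$.

Multiplication by $\sigma$ has operator norm at most $\lambda^{-1/2}$ on $\mathcal H$. Let $M_w$ denote multiplication by $w$, so that $M_w^*\phi(\theta)=w(\theta)\phi(\theta)$. The choices $Vh=(\langle1,h\rangle,h)$ and $Vh=(\langle w,h\rangle,M_w^*h)$ give
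$$
B_\nu\le C\big(\nu+\tau^2\min\{1,\nu/\lambda\}\big).
$$
By (B.2), the problem lies in $\mathcal P(s,t,b)$.

*The error.* The fitted coefficients minimize
$$
\hat\pi_+(\alpha+\beta-\delta)^2+\hat\pi_-(\alpha-\beta)^2+2\lambda\alpha^2+2\beta^2 .
$$
On $\Omega_0$, the normal equations form a uniformly well-conditioned $2\times2$ system whose right side is proportional to $\delta$. Comparing with the system at $\hat\pi_\pm=\frac14$ and $\lambda=0$ gives
$$
(\alpha,\beta)=(\delta/2,\ \delta/10)+O\big(\delta(\lambda+m^{-1/2})\big).
$$
Therefore
$$
\hat I-I=\tfrac12\big(\alpha-\tfrac\delta2\big)-\tfrac\tau2\big(\beta-\tfrac\delta2\big)=\frac{\delta\tau}5+O\big(\delta(\lambda+m^{-1/2})\big).
$$
In this regime $\lambda\le\sqrt{\lambda_0}\,\tau$ and $m^{-1/2}\le\tau/C_1$. Hence $\hat I-I\ge\delta\tau/10=\Phi_2/10$ on $\Omega_0$, and (B.1) gives the bound.

### B.4 Leverage Error

This construction uses a feature that is learned at two common parameters and extrapolated to many rare ones. The fit corrects the extrapolation most at the rare parameters that were simulated most often. Its empirical error therefore understates its error under the prior.

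Let $N=\lfloor\bar\lambda^{-b}\rfloor$ and $z=\sqrt{N\lambda}$, so that $z\le1$. Take $\vartheta=\{o,+,-,1,\dots,N\}$ and $\pi=p$, with
$$
\pi(i)=\bar\lambda/4,\qquad \pi(\pm)=\pi_0:=\tfrac14-N\bar\lambda/8\in[\tfrac18,\tfrac14].
$$
Put $\sigma(\pm)=\pm1$ and $\sigma(i)=1/z$. Away from $o$, let
$$
\ell(\theta,\theta')=\tfrac13\Big(1+\lambda\sigma(\theta)\sigma(\theta')+\sum_{i=1}^N1_{\{i\}}(\theta)1_{\{i\}}(\theta')\Big).
$$
Then $\ell(\theta,\theta)\le1$. The function $\alpha+\beta\sigma+\sum_ic_i1_{\{i\}}$ has squared norm $3(\alpha^2+\beta^2/\lambda+\sum_ic_i^2)$.

At $+$, let $Z=\frac12+\frac14(\delta\pm1)$ with a fair random sign. At $-$ and at $1,\dots,N$, let $Z=\frac12$.

*Step 1: membership of the class.* We have $\|1\|_{\mathcal H}^2=4$, so $B_\nu\le5\nu$ by (3.1). Away from $o$, we have $f=\frac12+\frac\delta41_{\{+\}}$ and
$$
1_{\{+\}}=\tfrac12+\tfrac12\sigma-\tfrac12(1+z^{-1})\sum_i1_{\{i\}},\qquad \lambda\|1_{\{+\}}\|_{\mathcal H}^2\le\tfrac92 .
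$$
Hence $A_\nu(f)\le C(\nu+\delta^2\min\{1,\nu/\lambda\})\le C\nu^s$.

The kernel is the sum of a rank-three kernel and a diagonal kernel whose integral operator has $N$ eigenvalues equal to $\bar\lambda/12$. Weyl's inequalities give
$$
\mathcal N(\nu)\le3+N\min\{1,\bar\lambda/\nu\}\le4\nu^{-b}.
$$

*Step 2: a count statistic.* Let $n_i$ be the number of simulations at $i$. Its mean is $\bar n=\max\{\gamma,1\}/4$. Define
$$
\chi(n)=\frac{3\gamma}{n+3\gamma},\qquad T=\sum_{i=1}^N(\bar n-n_i)\chi(n_i).
$$
We claim that $T\ge cN$ with probability at least $0.9$.

If $\gamma\le1$, then $(\bar n-n)(\chi(n)-\chi(1))\ge0$ for all integers $n\ge0$. This product is at least $1/16$ at $n=0$, and $\mathbb P(n_1=0)\ge3/4$. Thus $\mathbb ET\ge3N/64$.

If $\gamma>1$, let $v_0\ge3\bar n/4$ be the variance of $n_1$. The third central moment of this binomial variable is at most $v_0$. Subtracting $\chi(\bar n)=12/13$ from $\chi(n_1)$ and using Cauchy–Schwarz gives
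$$
\frac{\mathbb ET}N=\frac{12}{13}\,\mathbb E\frac{(n_1-\bar n)^2}{n_1+3\gamma}
\ge\frac{12}{13}\cdot\frac{v_0^2}{\mathbb E[(n_1-\bar n)^2(n_1+3\gamma)]}
\ge\frac{12}{13}\cdot\frac{v_0}{1+\bar n+3\gamma}\ge c .
$$

The increments of $n\mapsto(\bar n-n)\chi(n)$ have absolute value at most $(\bar n+3\gamma)/(1+3\gamma)\le2$. Resampling one parameter thus changes $T$ by at most $4$, and changes it with probability at most $2N\bar n/m$. The Efron–Stein inequality gives $\operatorname{Var}T\le16N\bar n$.

By Chebyshev's inequality, the claim holds once $N/\bar n$ exceeds a large absolute constant. For $\gamma\le1$ we have $N/\bar n=4\lfloor m^b\rfloor$, which is large when $m\ge m_0(b)$. For $\gamma>1$ we use $\bar\lambda^{-b}\le2N$ to get
$$
\Phi_3^2\le\frac{8N}{m^2\lambda}=\frac{2N}{m\bar n}.
$$
Since $\Phi_3\ge C_1m^{-1/2}$, it follows that $N/\bar n\ge C_1^2/2$. This proves the claim.

*Step 3: the fit.* Write the average response at $+$ as $\frac12+d$. On $\Omega_0$ there are between $m/10$ and $m$ simulations at $+$. Given such a design, the central limit theorem shows that
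$$
d\ge\tfrac14(\delta+m^{-1/2}) \tag{B.3}
$$
with probability at least $0.1$ for large $m$. We now work on the event that $\Omega_0$, the bound $T\ge cN$ and (B.3) all hold. It has probability at least $0.08$.

Away from $o$, write $\hat f=\frac12+\alpha+\beta\sigma+\sum_ic_i1_{\{i\}}$, and put $\omega=\alpha+\beta/z$. Minimizing the ridge objective over $c_i$ gives
$$
\hat f(i)-\tfrac12=\omega\,\chi(n_i).
$$
The remaining coefficients minimize
$$
\hat\pi_+(\alpha+\beta-d)^2+\hat\pi_-(\alpha-\beta)^2+3\lambda(\alpha+\tfrac12)^2+3\beta^2+k_0(z\alpha+\beta)^2, \tag{B.4}
$$
where $k_0=(mz^2)^{-1}\sum_in_i\chi(n_i)\in[0,3]$.

Let $H$ be the matrix of the quadratic part of the first four terms. Then $H\succeq cI_2$, so the minimizer of (B.4) is bounded by an absolute constant. Without the last term, the minimizer would be
$$
\Big(\frac d2,\ \frac{\pi_0d}{2\pi_0+3}\Big)+O(\lambda+dm^{-1/2}).
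$$
By (B.3), $\lambda\le4\sqrt{\lambda_0}\,d$, so this point has $z\alpha+\beta\ge cd$. By the Sherman–Morrison formula, restoring the last term divides $z\alpha+\beta$ by
$$
1+k_0\,(z,1)H^{-1}(z,1)^\top\le C .
$$
Hence $\omega\ge cd/z$.

*Step 4: the error.* Let $g=\hat f-\frac12-d\,1_{\{+\}}$ away from $o$, and let $g(o)=0$. Since $d\ge\delta/4$, we have $\hat I-I\ge\pi g$.

The normal equation for the intercept gives $\pi_mg=-3\lambda(\alpha+\frac12)=O(\lambda)$. In $(\pi-\pi_m)g$, the points $\pm$ contribute $O(m^{-1/2})$, and the points $1,\dots,N$ contribute exactly $\omega T/m$. Therefore
$$
\hat I-I\ \ge\ \frac{c\,d}m\sqrt{\frac N\lambda}-C(\lambda+m^{-1/2})\ \ge\ c\,\Phi_3-C(\Phi_1+\Phi_2).
$$
For large $C_1$ this is at least $c\Phi_3/2$, and (B.1) gives the required bound. This completes the proof of Theorem 3.3. ∎

## C Details for the Examples

*Proof of Corollary 5.1.* Rescale the coordinates so that $\ell(\theta,\theta')=e^{-|\theta-\theta'|^2/2}$. The moment condition persists for some $u>0$.

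We use three standard facts about this RKHS.

* It is dense in $L^2(p)$ (Carmeli et al., 2010).
* The functions $\varphi_k(\theta)=\theta^ke^{-|\theta|^2/2}/\sqrt{k!}$, for $k\in\mathbb N_0^D$, form an orthonormal basis (Steinwart et al., 2006).
* The squared norm of $g$ is a constant multiple of $\int|\mathcal Fg(\omega)|^2e^{|\omega|^2/2}d\omega$, where $\mathcal F$ is the Fourier transform.

Let $\Pi_n(x)$ be the probability that a Poisson variable with mean $x$ exceeds $n$. Markov's inequality gives $\Pi_n(x)\le(1+u)^{-n}e^{ux}$. Since $\sum_{|k|>n}\varphi_k(\theta)^2=\Pi_n(|\theta|^2)$, the eigenvalues of $C_\pi$ after the first $\binom{n+D}D$ sum to at most $C(1+u)^{-n}$. Thus
$$
\mathcal N(\lambda)\le\binom{n+D}D+\frac{C(1+u)^{-n}}\lambda .
$$
Next, the function
$$
g_n=\sum_{|k|\le n}\frac{\sqrt{(2k)!}}{2^{|k|}k!}\,\varphi_{2k}=1-\Pi_n(|\theta|^2/2)
$$
has coefficients at most $1$. So $\|g_n\|_{\mathcal H}^2\le\binom{n+D}D$, while $\|1-g_n\|_\pi^2\le C(1+u)^{-2n}$.

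Take $n=\lceil\log m/\log(1+u)\rceil$ and use (3.1). At $\lambda=1/m$ this gives
$$
B_\lambda+\eta^2\le C(\log m)^D/m .
$$
Theorem 3.3 now yields the first claim.

For the second claim, let $r=D+1$. Choose a real even Schwartz function $\varphi$ whose Fourier transform is nonnegative, equals $1$ near the origin and vanishes outside the unit ball. For $\Omega\ge1$, put
$$
g(\theta)=\big(f*\Omega^D\varphi(\Omega\,\cdot)\big)(\theta)\ \frac{\varphi(\theta/\Omega^r)}{\varphi(0)} .
$$
The function $\varphi$ has integral $1$ and vanishing higher moments. Taylor's theorem therefore gives $|f(\theta)-g(\theta)|\le C\Omega^{-r}(1+|\theta|)$. Also $\|g\|_{L^2(\mathbb R^D)}^2\le C\Omega^{rD}$, and $\mathcal Fg$ vanishes outside the ball of radius $\Omega+1$. Hence
$$
A_{1/m}(f)\le C\Omega^{-2r}+Cm^{-1}\Omega^{rD}e^{(\Omega+1)^2/2}.
$$
With $\Omega^2=\log m$, this is $O((\log m)^{-D-1})$. Thus $mA_\lambda(f)(B_\lambda+\eta^2)\to0$ and $\eta\to0$, and Theorems 3.3 and 3.5 apply. ∎

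*Proof of Corollary 5.2.* The constants lie in $\mathcal H$, so $t=1$. We use two standard facts for Lebesgue measure on the cube (see Fischer and Steinwart, 2020). The eigenvalues of the covariance operator are $O(i^{-2\alpha/D})$. For $0<s<1$, the space $W^{s\alpha,2}$ is the real interpolation space $[L^2,W^{\alpha,2}]_{s,2}$, so its elements satisfy $A_\nu(f)=O(\nu^s)$. Both upper bounds carry over to any prior with a bounded density.

Hence we may take $b=D/(2\alpha)$, which gives $a=2/(2+b)=4\alpha/(4\alpha+D)$. Every simulator has $s=0$, with exponent $1/(2+b)=2\alpha/(4\alpha+D)$. If $f\in W^{D/4,2}$, we may take $s=D/(4\alpha)=b/2$, and Corollary 3.4 gives the exponent $1/2$. ∎
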